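\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\bbR{\mathbb{R}}
\def\loss{\mathcal{L}}
\def\eps{\varepsilon}

\title{Super-efficiency of automatic differentiation\\ at degenerate minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gradient of a function defined as a minimum can be estimated by inserting an approximate minimizer in an \emph{analytic} formula, or by \emph{automatic} differentiation of the solver.
Ablin, Peyré and Moreau proved that the second estimator is super-efficient under hypotheses on the Jacobian of the solver. They verified these for strongly convex losses, and conjectured an extension to $p$-Łojasiewicz losses.
We study this class for gradient descent, which converges at the rate $d_t=t^{-1/(p-2)}$, and we assume nothing on the Jacobian.
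For convex losses and $p\geq4$, the automatic estimator has error $O(d_t^{2+p/4})$, up to a logarithm when $p=4$. This exponent is optimal, and the Jacobian may diverge.
For every smooth $4$-Łojasiewicz loss, convex or not, and for larger $p$ under a flatness condition, we prove that the error is $O(d_t^{p-\eps})$ at almost every parameter, against $d_t^{p-1}$ for the analytic estimator. These exponents are optimal too.
The conjectured advantage thus holds almost everywhere on this class. It can be reversed at exceptional parameters, and one error is in general not the square of the other.
\end{abstract}

\section{Introduction}

Dictionary learning, optimal transport and two-player games all require the gradient of a function
\begin{equation}
\ell(x)=\min_z\loss(z,x),\qquad z\in\bbR^m,\ x\in\bbR^n .
\end{equation}
Wherever it exists, this gradient equals $g^*=\nabla_x\loss(z^*,x)$ for any minimizer $z^*$. In practice one only has the iterates of a solver, such as gradient descent
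\begin{equation}\label{eq:gd}
z_{t+1}(x)=z_t(x)-\rho\nabla_z\loss(z_t(x),x).
\end{equation}
The \textbf{analytic} estimator treats $z_t$ as if it were exact, and the \textbf{automatic} estimator is the gradient of $x\mapsto\loss(z_t(x),x)$. With $J_t=\partial z_t/\partial x\in\bbR^{m\times n}$, they read
\begin{equation}
g^1_t=\nabla_x\loss(z_t,x),\qquad g^2_t=g^1_t+J_t^\top\nabla_z\loss(z_t,x).
\end{equation}

The central result of \citet{APM} is that $|g^1_t-g^*|=O(|z_t-z^*|)$, whereas $|g^2_t-g^*|=o(|z_t-z^*|)$. The second bound is conditional: $J_t$ must be bounded and must asymptotically solve the linearized optimality condition. They check this under strong convexity. They also treat the loss $\frac1p\sum_i(x_i-[Dz]_i)^p$ with $DD^\top=I$, for which the rate of $g^2$ is the square of the rate of $g^1$, and they conjecture that their analysis extends to $p$-Łojasiewicz functions. The question has practical weight. By their cost analysis, the backward pass pays off only when the solver converges sublinearly. Moreover, their third, implicit, estimator inverts a Hessian that becomes singular in this regime.

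Later work on the derivatives of solvers covers nonsmooth contractions \citep{BPV}, quadratic problems \citep{Scieur}, time-varying updates \citep{MO24} and strongly convex stochastic gradient descent \citep{IPV}. Non-convex losses are treated under Morse--Bott or Morse conditions \citep{AM,BLPV}, which force the exponent $p=2$. Other approaches to $\nabla\ell$ avoid differentiating the solver, through duality \citep{MO20} or adjoint states \citep{BPT}. For $p>2$, we know of no rate for $g^2$ beyond the example above.

\medskip\noindent\textbf{Contribution}\quad
Let $p\geq4$ and $d_t=t^{-1/(p-2)}$, so that $|z_t-z^*|=O(d_t)$ on a $p$-Łojasiewicz loss. Our central result, stated in Section~\ref{sec:est}, consists of the following error bounds.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Setting & $|g^1_t-g^*|$ & $|g^2_t-g^*|$\\ \hline
Convex, every $x$ (Proposition~\ref{prop:sharp}) & $O(d_t^{1+p/2})$ & $O(d_t^{2+p/4})$\\ \hline
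$p$-flat, almost every $x$ (Proposition~\ref{prop:main}) & $O(d_t^{p-1})$ & $O(d_t^{p-\eps})$\\ \hline
\end{tabular}
\end{center}
The first line assumes a smooth choice of minimizers, and its bound on $g^2$ carries a factor $\log t$ when $p=4$. It replaces the conditional bound of \citet{APM} by a better than quadratic one, with no hypothesis on $J_t$. The second line needs neither convexity nor any uniqueness or regularity of the minimizers. Flatness, defined in Section~\ref{sec:flat}, is automatic when $p=4$. Since $d_t^p$ is the rate of $\loss(z_t,x)-\ell(x)$, this line identifies the form of super-efficiency that survives degeneracy: \emph{$g^1$ converges like the inner gradient, and $g^2$ like the optimality gap}. For strongly convex losses the gap happens to be of the order of the squared gradient.

Section~\ref{sec:jac} contains the estimates on the Jacobian, and Section~\ref{sec:opt} compares costs. Section~\ref{sec:ex} shows that both exponents for $g^2$ are optimal, as are those for $g^1$ (for even $p$, except in the convex bound on $g^2$, where any $p\geq4$ is covered).

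\medskip\noindent\textbf{Notation}\quad
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $a=1/(p-2)$. Constants $c,C>0$ may depend on the loss, the algorithm and $x$, but not on $t$. The relation $u_t\asymp v_t$ means $cv_t\le u_t\le Cv_t$ for large $t$. The main text gives the idea of each proof, and the appendix gives the details.

\section{Convergence speed of the estimators}\label{sec:est}

The loss is defined on $Z\times X$, with $Z\subset\bbR^m$ open and convex and $X\subset\bbR^n$ open. The initialization $z_0:X\to Z$ is $C^1$, for instance constant. We call $x$ \emph{admissible} if the iterates \eqref{eq:gd} stay in $Z$ and converge to a minimizer $z^*=z^*(x)\in Z$. For such $x$, each $z_t$ is $C^1$ near $x$, and we set
\[
g^*=\nabla_x\loss(z^*,x),\quad f=\loss(\cdot,x)-\ell(x),\quad f_t=f(z_t),\quad r_t=|z_t-z^*| .
\]
We always assume \textbf{H1}. We assume \textbf{H2} only where it is stated.

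\smallskip\noindent
\textbf{H1}: $\loss$ is $C^2$, $\nabla_{zz}\loss$ and $\nabla_{zx}\loss$ are locally Lipschitz, and $\rho\|\nabla_{zz}\loss\|\le1$.

\smallskip\noindent
\textbf{H2}: Near $x$ there is a map $x'\mapsto\bar z(x')\in\arg\min\loss(\cdot,x')$ with $\bar z(x)=z^*$, which is differentiable at $x$ with Jacobian $J^*$.

\smallskip\noindent
We say that $f$ is \emph{$p$-Łojasiewicz} if $\mu f^{p-1}\le|\nabla f|^p$ near $z^*$ for some $\mu>0$. For $p>2$ this gives the classical rates \citep{AB}, reproved in Appendix~\ref{app:facts}:
\begin{equation}\label{eq:loj}
r_t=O(d_t),\qquad f_t=O(d_t^p).
\end{equation}

\subsection{Convex losses}

Let $H_t=\nabla^2f(z_t)$, $K_t=J_t-J^*$ and $h(z)=\nabla_x\loss(z,x)+J^{*\top}\nabla f(z)-g^*$. Write $\nabla h(z)\in\bbR^{m\times n}$ for the matrix whose columns are the gradients of the entries of $h$. Then
\begin{gather}
g^1_t-g^*=h(z_t)-J^{*\top}\nabla f(z_t),\qquad g^2_t-g^*=h(z_t)+K_t^\top\nabla f(z_t),\label{eq:err}\\
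K_{t+1}=(I-\rho H_t)K_t-\rho\nabla h(z_t).\label{eq:K}
\end{gather}
These identities hold with any fixed matrix in place of $J^*$. The gradient $\nabla f(z_t)$ decays faster than $r_t$ in the sublinear regime, which leaves room for $K_t$ to grow.

\begin{proposition}[Super-efficiency under convexity alone]\label{prop:convex}
Let $x$ be admissible, with $f$ convex and \textbf{H2}. For $t\geq4$,
\[
|g^2_t-g^*|\le C\,\frac{r_{\lfloor t/2\rfloor}}{t}\Big(1+\sum_{s<t}r_s\Big)=o(r_{\lfloor t/2\rfloor}).
\]
In particular, if $r_t=O(t^{-\theta})$ with $0<\theta<1$, then $|g^2_t-g^*|=O(t^{-2\theta})$.
\end{proposition}

With more smoothness, the quadratic rate can be beaten.

\begin{proposition}[Optimal exponent for convex losses]\label{prop:sharp}
Assume in addition that $\loss$ and $\bar z$ are $C^4$. Then $|g^2_t-g^*|=o(t^{-1/4}r_{\lfloor t/2\rfloor})$. If $f$ is also $p$-Łojasiewicz with $p\geq4$, then
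\[
|g^1_t-g^*|=O(d_t^{1+p/2}),\qquad
|g^2_t-g^*|=\begin{cases}O(d_t^{2+p/4})&\text{if }p>4,\\ O(d_t^3\log t)&\text{if }p=4.\end{cases}
\]
\end{proposition}

If a null set of parameters is discarded, the quadratic rate holds without \textbf{H2}.

\begin{proposition}[No assumption on the minimizers]\label{prop:noH2}
Let $\loss$ be $C^4$ and convex in $z$, with $\nabla_{xx}\loss$ bounded. At almost every admissible $x$, we have $|g^2_t-g^*|=O(t^{-1/4})$, and $|g^2_t-g^*|=O(d_t^{1+p/4})$ if $f$ is $p$-Łojasiewicz with $p\geq4$.
\end{proposition}

\begin{proof}[Sketch of proof of Propositions~\ref{prop:convex}--\ref{prop:noH2} (\ref{app:convex})]
We bound $h$ and $K_t$ with Propositions~\ref{prop:growth} and~\ref{prop:cross} below, and insert the result in \eqref{eq:err}.
\end{proof}

\subsection{Beyond convexity}\label{sec:flat}

Let $\loss$ be $C^\infty$. Write $z-z^*=y+u$, with $y$ in the kernel of $\nabla^2f(z^*)$ and $u$ orthogonal to it. Near $z^*$, the equation $\nabla_uf=0$ defines a smooth graph $u=\omega(y)$, called the Morse ravine by \citet{DDJ}. We say that $z^*$ is \emph{$p$-flat} if
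\[
\phi(y):=f(z^*+y+\omega(y))=O(|y|^p).
\]
This is the upper half of their condition of constant order growth. It holds in the following cases.
\begin{itemize}\itemsep0em
\item Every minimizer is $4$-flat. Indeed $\phi\geq0$ has a zero Hessian at $0$, so its cubic term vanishes too.
\item If the kernel is a line and $\phi$ vanishes to order exactly $p$, then $z^*$ is $p$-flat. By the Morse lemma with parameters, $f$ is then also $p$-Łojasiewicz.
\item For even $p\geq4$ and any $D$ of rank $n$, the loss $\frac1p\sum_i(x_i-[Dz]_i)^p$ is $p$-flat and $p$-Łojasiewicz at all its minimizers.
\end{itemize}

\begin{proposition}[Super-efficiency almost everywhere]\label{prop:main}
Let $\loss$ be $C^\infty$ and let $p\geq4$ be an integer. Let $E$ be the set of admissible $x$ for which $f$ is $p$-Łojasiewicz and $z^*$ is $p$-flat. For almost every $x\in E$, the limits $\bar w=\lim(z_t-z^*)/d_t$ and $J_\infty=\lim J_t$ exist, and for every $\eps>0$,
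\begin{align*}
g^1_t-g^*&=-\frac{J_\infty^\top\bar w+o(1)}{\rho(p-2)}\;d_t^{p-1},\\
|g^2_t-g^*|&=O(d_t^{p-\eps}),\qquad \|J_t-J_\infty\|=O(d_t^{1-\eps}).
\end{align*}
\end{proposition}

\begin{proof}[Sketch of proof (\ref{app:main})]
For $s\geq t$, the vector $g^2_t-g^2_s$ is the gradient in $x$ of $f_t-f_s$. Proposition~\ref{prop:pieces} bounds the difference quotients of this function on countably many sets that cover $E$. This bounds its gradient at their density points, and we let $s\to\infty$.
\end{proof}

The set of minimizers may be singular, the rank of the Hessian may vary with $x$, and the Łojasiewicz inequality need not be uniform in $x$.

\section{Growth and convergence of the Jacobian}\label{sec:jac}

\subsection{Convex setting}

Treating the coordinates of $x$ one at a time, we take $n=1$ here. The forcing term in \eqref{eq:K} has two parts. The part that is damped by the Hessian accumulates in squares, and only the rest accumulates linearly.

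\begin{proposition}[Growth of the Jacobian]\label{prop:growth}
Let $K_{t+1}=(I-\rho H_t)K_t-\rho B_t$ in $\bbR^m$, with $0\preceq\rho H_t\preceq I$. Assume that $|\langle\lambda,B_t\rangle|\le\alpha_t|H_t^{1/2}\lambda|+\beta_t|\lambda|$ for all $\lambda$ and all $t\geq T$, where $\alpha_t,\beta_t\geq0$. Then
\[
|K_t|\le\Big(|K_T|^2+\rho\sum_{T\le s<t}\alpha_s^2\Big)^{1/2}+\rho\sum_{T\le s<t}\beta_s .
\]
\end{proposition}
\begin{proof}[Sketch of proof (\ref{app:growth})]
We split $B_t=H_t^{1/2}b_t+c_t$. Without $c_t$, the recursion is online gradient descent on least squares, and the usual energy estimate applies.
\end{proof}

\begin{proposition}[Bound on the cross derivative]\label{prop:cross}
Let $\loss$ be $C^4$ and $f$ convex. For $z$ near $z^*$, write $r=|z-z^*|$ and $H=\nabla^2f(z)$, and evaluate $f$ and $h$ at $z$.
\begin{enumerate}\itemsep0em
\item[(i)] If \textbf{H2} holds with $\bar z$ of class $C^4$, then for all $\lambda$,
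\[
|h|\le Crf^{1/2},\qquad |\langle\lambda,\nabla h\rangle|\le Cr|H^{1/2}\lambda|+C(rf^{1/4}+f^{1/2})|\lambda| .
\]
\item[(ii)] If $\ell(x+\delta)=\ell(x)+g^*\delta+O(\delta^2)$ and $h$ is defined with $J^*=0$, then for all $\lambda$,
\[
|h|\le Cf^{1/2},\qquad |\langle\lambda,\nabla h\rangle|\le C|H^{1/2}\lambda|+Cf^{1/4}|\lambda| .
\]
\end{enumerate}
\end{proposition}
\begin{proof}[Sketch of proof (\ref{app:cross})]
The function $h$ is a derivative of the nonnegative function $\loss-\ell$, so the argument of \citet{Glaeser} bounds it by $f^{1/2}$. A centered difference then transfers this bound to $\nabla h$.
\end{proof}

\subsection{Flat setting}

Without convexity, $I-\rho H_t$ may expand, so we compare pairs of trajectories instead. We write $w_t(x)=z_t(x)-z^*(x)$ and $f_t(x)=\loss(z_t(x),x)-\ell(x)$.

\begin{proposition}[Lipschitz dependence on the parameter]\label{prop:pieces}
In the setting of Proposition~\ref{prop:main}, let $0<\eps<a$. Then $E$ is a countable union of sets $E'$ with the following property. For each $x\in E'$, there are $C$, $T$ and a neighborhood of $x$ such that, for all $x'\in E'$ in this neighborhood and all $t\geq T$,
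\[
|w_t(x)-w_t(x')|\le Cd_tt^\eps|x-x'|,\qquad |f_t(x)-f_t(x')|\le Cd_t^pt^\eps|x-x'| .
\]
\end{proposition}
\begin{proof}[Sketch of proof (\ref{app:normal}--\ref{app:pieces})]
After rescaling by $d_t$, the iteration becomes a perturbed gradient descent on a polynomial, with steps $1/t$. It converges, possibly to a saddle point. Two rescaled trajectories that stay forever near the same point cannot differ mainly along an unstable direction, so they separate no faster than $t^\eps$.
\end{proof}

Blowing up a trajectory at its limit is standard in work on Thom's gradient conjecture \citep{KMP,CH}. The comparison of two trajectories is the invariant cone argument of stable manifold theory \citep{Shub}.

\section{Consequence for the choice of an estimator}\label{sec:opt}

Computing $g^2_t$ costs about as much as computing $g^1_{ct}$, for a constant $c$. In Proposition~\ref{prop:main}, whenever $J_\infty^\top\bar w\neq0$,
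\[
\frac{|g^2_t-g^*|}{|g^1_{ct}-g^*|}=O(d_t^{1-\eps})\longrightarrow0\qquad\text{for every fixed integer }c\geq1 .
\]
This is the advantage conjectured by \citet{APM}. For $p=4$, an accuracy $\tau$ takes at most $\tau^{-1/2-o(1)}$ iterations with $g^2$, and of the order of $\tau^{-2/3}$ with $g^1$.

In the worst case over $x$ the ranking is reversed, since $2+p/4<1+p/2$ for $p>4$. As $p\to\infty$, the rates of Proposition~\ref{prop:sharp} tend to $t^{-1/2}$ for $g^1$ and to $t^{-1/4}$ for $g^2$.

\section{Examples}\label{sec:ex}

In all three examples, $\ell=0$ and hence $g^*=0$.

\subsection{Typical and exceptional parameters}

\begin{proposition}[Two convex polynomials]\label{prop:poly}
Let $p\geq4$ be even and $m=n=1$.
\begin{enumerate}\itemsep0em
\item[(i)] Let $\loss=\frac xp(z-x)^p$ on $(0,4)\times(1,2)$, with $z_0=3$ and $\rho$ as in \textbf{H1}. For every $x$, we have $|g^1_t|\asymp d_t^{p-1}$ and $|g^2_t|\asymp d_t^p$.
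\item[(ii)] Let $\loss=\frac1pz^p+xz^{1+p/2}+Mx^2z^2$ near the origin, with $M$ large, $\rho=1$ and a small constant $z_0>0$. For every $x$, this loss is convex in $z$ and $p$-Łojasiewicz, with minimizer $0$. At $x=0$, we have $g^1_t\asymp d_t^{1+p/2}$ and $g^2_t/g^1_t\to\frac{2p-8}{3p-6}$.
\end{enumerate}
\end{proposition}

The computations are in Appendix~\ref{app:poly}. By (i), the exponents of the two estimators in Proposition~\ref{prop:main} are optimal, and the squared rate $d_t^{2p-2}$ of \citet{APM} does not extend to the class. By (ii) with $p\geq6$, the words ``almost every'' cannot be removed.

\subsection{The worst case}

\begin{proposition}[Tightness of Proposition~\ref{prop:sharp}]\label{prop:lower}
For every real $p\geq4$ and every $\gamma\in(0,1]$, there is a problem with $m=3$ and $n=1$ that satisfies all the assumptions of Proposition~\ref{prop:sharp} at $x=0$, and for which
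\[
g^1_t=g^*,\qquad |g^2_t-g^*|\asymp d_t^{2+p/4+\gamma},\qquad |J_t|\asymp d_t^{-3(p-4)/4}.
\]
\end{proposition}
\begin{proof}[Sketch of proof (\ref{app:lower})]
The iterates follow a slightly bent curve in a plane. The parameter pushes orthogonally to this plane, in a direction where the loss is quartic, so the Jacobian grows. A coupling term moves this growth into the plane, and the bending makes it visible in the value of the loss.
\end{proof}

For $p>4$ the Jacobian diverges here. The boundedness hypothesis of \citet{APM} can therefore fail on problems covered by Proposition~\ref{prop:sharp}.

\section*{Conclusion}

We have extended super-efficiency to degenerate minima without any hypothesis on the Jacobian. We found the optimal worst-case exponent for convex losses, and the optimal almost-everywhere exponent for flat minima, which include all smooth $4$-Łojasiewicz problems.

Three questions remain open. For $p>4$, we have not proved the almost-everywhere rate without flatness; only the slower convex bounds apply then. The loss of Proposition~\ref{prop:lower} is $C^4$ and is shown to be convex only at the parameter considered, so analytic losses, or losses convex at all nearby parameters, might enjoy a better worst case. Finally, we do not know whether the factors $\log t$ and $d_t^{-\eps}$ are needed.

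\appendix

\section{Proofs for convex losses}

\subsection{Classical facts on gradient descent}\label{app:facts}

By \textbf{H1}, $f_{t+1}\le f_t-\frac\rho2|\nabla f(z_t)|^2$. Let $f$ be $p$-Łojasiewicz with $p>2$, not necessarily convex. If some $f_t$ vanishes, the iterates stop at $z^*$. Otherwise, for large $t$, the convexity of $s^{2/p-1}$ and the concavity of $s^{1/p}$ give
\begin{align*}
f_{t+1}^{2/p-1}-f_t^{2/p-1}&\geq cf_t^{2/p-2}|\nabla f(z_t)|^2\geq c,\\
f_t^{1/p}-f_{t+1}^{1/p}&\geq cf_t^{1/p-1}|\nabla f(z_t)|^2\geq c|z_{t+1}-z_t| .
\end{align*}
Summing gives $f_t=O(d_t^p)$ and $r_t\le Cf_t^{1/p}$, which is \eqref{eq:loj}.

Now let $f$ be convex. We have $\nabla f(z_{t+1})=(I-\rho\bar H)\nabla f(z_t)$ for an averaged Hessian $\bar H$, so $|\nabla f(z_t)|$ is nonincreasing. Also $r_{t+1}^2\le r_t^2-2\rho f_t+\rho^2|\nabla f(z_t)|^2\le r_t^2-2\rho f_{t+1}$. Hence $r_t$ is nonincreasing and, for $s<k<t$,
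\[
f_k\le\frac{r_s^2}{2\rho(k-s)},\qquad |\nabla f(z_t)|^2\le\frac{2f_k}{\rho(t-k)} .
\]
Taking first $s=0$, and then $s=\lfloor t/2\rfloor$ and $k=\lfloor3t/4\rfloor$, we get for $t\geq4$
\begin{equation}\label{eq:cvx}
f_t\le C/t,\qquad |\nabla f(z_t)|\le Cr_{\lfloor t/2\rfloor}/t .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:growth}}\label{app:growth}

The map $\lambda\mapsto\alpha_t|H_t^{1/2}\lambda|+\beta_t|\lambda|$ is the support function of the compact convex set $\{H_t^{1/2}b+c:|b|\le\alpha_t,\ |c|\le\beta_t\}$. So $B_t$ lies in this set, say $B_t=H_t^{1/2}b_t+c_t$. Let $q=H_t^{1/2}K_t+b_t$. Since $\rho H_t\preceq I$,
\[
|K_t-\rho H_t^{1/2}q|^2\le|K_t|^2-2\rho\langle q-b_t,q\rangle+\rho|q|^2=|K_t|^2+\rho|b_t|^2-\rho|q-b_t|^2 .
\]
Therefore $|K_{t+1}|\le(|K_t|^2+\rho\alpha_t^2)^{1/2}+\rho\beta_t$. We conclude by induction, using $((u+v)^2+w)^{1/2}\le(u^2+w)^{1/2}+v$ for $u,v,w\geq0$.\qed

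\subsection{Proof of Proposition~\ref{prop:cross}}\label{app:cross}

\textbf{Bounds on $h$.} In case (i), let $F(w,\delta)=\loss(\bar z(x+\delta)+w,x+\delta)-\ell(x+\delta)$. This function is $C^4$ and nonnegative, with $F(0,\delta)=0$ and $\nabla_wF(0,\delta)=0$. Thus $\partial_\delta^2F$ is $C^2$ and vanishes together with its $w$-gradient at $w=0$, so $|\partial_\delta^2F|\le C|w|^2$. Moreover $\partial_\delta F(w,0)=h(z^*+w)$. For $|\delta|\le\delta_0$, Taylor's formula gives
\[
0\le f(z)+\delta h(z)+C\delta^2r^2 .
\]
If $f(z)=0$, this forces $h(z)=0$. Otherwise we take $\delta=\pm cf(z)^{1/2}/r$, which is allowed for small $c$ because $f\le Cr^2$. This gives $|h|\le Crf^{1/2}$.

In case (ii), we have $0\le\loss(z,x+\delta)-\ell(x+\delta)\le f(z)+\delta h(z)+C\delta^2$. The same argument gives $|h|\le Cf^{1/2}$.

\medskip\noindent\textbf{Bounds on $\nabla h$.} Let $|\lambda|=1$ and let $s>0$ be small. Since $h$ is $C^3$,
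\[
|\langle\lambda,\nabla h(z)\rangle|\le\frac{|h(z+s\lambda)|+|h(z-s\lambda)|}{2s}+Cs^2 .
\]
Since $f$ is $C^4$ and nonnegative, and odd terms cancel in a symmetric sum,
\[
f(z\pm s\lambda)\le f(z+s\lambda)+f(z-s\lambda)\le2f(z)+s^2|H^{1/2}\lambda|^2+Cs^4 .
\]
In case (i), these two inequalities yield
\[
|\langle\lambda,\nabla h(z)\rangle|\le C(r+s)\big(f^{1/2}/s+|H^{1/2}\lambda|+s\big),
\]
and we choose $s=\min(f^{1/4},r)$. In case (ii), they yield the same bound without the factor $r+s$, and we choose $s=f^{1/4}$. When $f(z)=0$, we let $s\to0$ instead.\qed

\subsection{Proof of Propositions~\ref{prop:convex}, \ref{prop:sharp} and \ref{prop:noH2}}\label{app:convex}

At a given $x$, we argue coordinate by coordinate.

\medskip\noindent\textbf{Proposition~\ref{prop:convex}.}
Differentiating $\nabla_z\loss(\bar z(x'),x')=0$ at $x$ shows that $\nabla h(z^*)=0$. Also $h(z^*)=0$. By \textbf{H1}, $|\nabla h(z_t)|\le Cr_t$ and $|h(z_t)|\le Cr_t^2$. As $\|I-\rho H_t\|\le1$, \eqref{eq:K} gives $|K_t|\le C(1+\sum_{s<t}r_s)$. The bound follows from \eqref{eq:err}, \eqref{eq:cvx} and $r_t^2\le r_{\lfloor t/2\rfloor}\frac1t\sum_{s<t}r_s$. Finally $\frac1t\sum_{s<t}r_s\to0$, and this average is $O(t^{-\theta})$ when $r_t=O(t^{-\theta})$ with $\theta<1$.\qed

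\medskip\noindent\textbf{Proposition~\ref{prop:sharp}.}
Propositions~\ref{prop:growth} and~\ref{prop:cross}(i) give, for large $t$,
\[
|h(z_t)|\le Cr_tf_t^{1/2},\qquad |K_t|\le C+C\Big(\sum_{s<t}r_s^2\Big)^{1/2}+C\sum_{s<t}\big(r_sf_s^{1/4}+f_s^{1/2}\big).
\]
Since $r_s\to0$ and $f_s=O(1/s)$, we have $|K_t|=o(t^{3/4})$. The first claim follows from \eqref{eq:err} and \eqref{eq:cvx}.

Now assume \eqref{eq:loj}, and recall that $t=d_t^{2-p}$. Then $|h(z_t)|=O(d_t^{1+p/2})$ and $|\nabla f(z_t)|=O(d_t^{p-1})$. As $p-1\geq1+p/2$, this proves the bound on $g^1$. The terms of the last sum are $O(d_s^{1+p/4})$. For $p>4$, both $2a$ and $(1+p/4)a$ are less than $1$, so
\[
|K_t|=O\big(t^{1/2}d_t+td_t^{1+p/4}\big)=O\big(d_t^{2-p/2}+d_t^{3-3p/4}\big)=O\big(d_t^{3-3p/4}\big).
\]
For $p=4$, both sums are $O(\log t)$, so $|K_t|=O(\log t)$. We insert these bounds in \eqref{eq:err} and use $1+p/2\geq2+p/4$.\qed

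\medskip\noindent\textbf{Proposition~\ref{prop:noH2}.}
For large $C$, the function $\ell-C|x|^2$ is an infimum of concave functions on each ball of $X$. By Alexandrov's theorem, $\ell$ has a second order expansion at almost every $x$. If $x$ is also admissible, then $\nabla\ell(x)=g^*$, because $\ell\le\loss(z^*,\cdot)$ with equality at $x$. We take $J^*=0$. Propositions~\ref{prop:growth} and~\ref{prop:cross}(ii) then give
\[
|g^2_t-g^*|\le Cf_t^{1/2}+C|\nabla f(z_t)|\Big(t^{1/2}+\sum_{s<t}f_s^{1/4}\Big).
\]
This is $O(t^{-1/4})$ by \eqref{eq:cvx}. Under \eqref{eq:loj} with $p\geq4$, it is $O(d_t^{p/2}+d_t^{1+p/4})=O(d_t^{1+p/4})$.\qed

\section{Proofs for flat minima}

\subsection{Normal form and rescaling}\label{app:normal}

Fix $j\in\{0,\dots,m\}$. Let $\Sigma$ be the set of pairs $\sigma=(z^*,x)$ such that $z^*$ is a $p$-flat minimizer of $\loss(\cdot,x)$ whose Hessian has a kernel of dimension $j$. We use no regularity of $\Sigma$. If $j=0$ or $j=m$, one of the two blocks of variables below is absent.

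Near a point of $\Sigma$, the $j$ smallest eigenvalues of $\nabla_{zz}\loss$ are separated from the others. So, for all $\sigma=(z^*,x)$ in a small ball $\mathcal O$ around that point, we can choose an orthogonal matrix $Q_\sigma$, smooth in $\sigma$, whose first $j$ columns span the corresponding spectral subspace. For $(y,u)\in\bbR^j\times\bbR^{m-j}$, let
\[
F_\sigma(y,u)=\loss\big(z^*+Q_\sigma(y,u),x\big)-\loss(z^*,x),\qquad A_\sigma=\nabla_{uu}F_\sigma(0,0).
\]
In these coordinates, \eqref{eq:gd} is gradient descent on $F_\sigma$. The implicit function theorem gives $\omega_\sigma(y)$, smooth in $(\sigma,y)$, with $\nabla_uF_\sigma(y,\omega_\sigma(y))=0$. Let $P_\sigma$ be the term of degree $p$ in the Taylor expansion of $\phi_\sigma(y)=F_\sigma(y,\omega_\sigma(y))$. We shrink $\mathcal O$ so that all these objects are smooth near its closure, and so that $\|I-\rho A_\sigma\|\le\kappa<1$.

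Let $v=u-\omega_\sigma(y)$. We write one step of gradient descent as
\begin{equation}\label{eq:step}
y^+=y-\rho\nabla P_\sigma(y)+R_1,\qquad v^+=(I-\rho A_\sigma)v+R_2 ,
\end{equation}
which defines smooth functions $R_1,R_2$ of $(\sigma,y,v)$.

For $\sigma\in\Sigma\cap\mathcal O$, we have $\nabla F_\sigma(0,0)=0$ and $\nabla_{yu}F_\sigma(0,0)=0$. Hence $\omega_\sigma(y)=O(|y|^2)$. By flatness, $\nabla\phi_\sigma=\nabla P_\sigma+O(|y|^p)$. Expanding around $u=\omega_\sigma(y)$ gives
\begin{equation}\label{eq:grad}
\begin{aligned}
F_\sigma&=O(|y|^p+|v|^2),\\
\nabla F_\sigma&=\big(\nabla P_\sigma(y),A_\sigma v\big)+O(|y|^p+|y||v|+|v|^2).
\end{aligned}
\end{equation}
Also $|\omega_\sigma(y^+)-\omega_\sigma(y)|\le C(|y|+|y^+|)|y^+-y|$. It follows that
\begin{equation}\label{eq:rest}
|R_1|+|R_2|=O(|y|^p+|y||v|+|v|^2)\qquad\text{for }\sigma\in\Sigma\cap\mathcal O .
\end{equation}

Now substitute $y=\delta Y$ and $v=\delta^{p-1}V$, with $(Y,V)$ in a fixed ball and $\delta$ small. For $\sigma\in\Sigma\cap\mathcal O$, the quantities $R_1$, $R_2$ and $F_\sigma$ are $O(\delta^p)$, and $z-z^*=Q_\sigma(y,u)$ is $O(\delta)$. Their lower order Taylor coefficients in $\delta$ therefore vanish, and only the integral remainders are left:
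\begin{equation}\label{eq:div}
R_i=\delta^p\tilde R_i,\qquad F_\sigma=\delta^p\tilde F,\qquad z-z^*=\delta\tilde W\qquad\text{for }\sigma\in\Sigma\cap\mathcal O .
\end{equation}
The remainders $\tilde R_i,\tilde F,\tilde W$ are smooth functions of $(\delta,\sigma,Y,V)$ for $\sigma$ in the whole ball $\mathcal O$, with bounded first derivatives.

Let $x\in E$ with $\sigma(x)=(z^*(x),x)\in\Sigma\cap\mathcal O$. For large $t$, the iterate $z_t$ has coordinates $(y_t,v_t)$, and we set $Y_t=y_t/d_t$ and $V_t=v_t/d_t^{p-1}$. We have $d_t^{p-2}=1/t\le d_t$ and $d_t/d_{t+1}=1+a/t+O(t^{-2})$. With the polynomial $\Phi_\sigma(Y)=\rho P_\sigma(Y)-\frac a2|Y|^2$, the step \eqref{eq:step} becomes
\begin{equation}\label{eq:resc}
\begin{aligned}
Y_{t+1}&=Y_t-\tfrac1t\nabla\Phi_\sigma(Y_t)+\tfrac{d_t}t\,\mathcal A_t(\sigma,Y_t,V_t),\\
V_{t+1}&=(I-\rho A_\sigma)V_t+d_t\,\mathcal B_t(\sigma,Y_t,V_t).
\end{aligned}
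\end{equation}
For $\sigma\in\mathcal O$ and $(Y,V)$ in any fixed ball, the maps $\mathcal A_t$ and $\mathcal B_t$ are bounded and Lipschitz, uniformly in large $t$.

\subsection{Convergence of the rescaled iterates}

\begin{lemma}\label{lem:conv}
For such $x$, $V_t\to0$ and $Y_t$ converges to a critical point $Y_\infty$ of $\Phi_\sigma$.
\end{lemma}
\begin{proof}
By \eqref{eq:loj}, $|y_t|\le r_t=O(d_t)$, so $Y_t$ is bounded. Since $v_t\to0$, \eqref{eq:step} and \eqref{eq:rest} give $|v_{t+1}|\le(\kappa+o(1))|v_t|+Cd_t^p$. As $d_{t+1}/d_t\to1$, we get $v_t=O(d_t^p)$, and so $V_t\to0$.

For $Y_t$ we use Łojasiewicz's argument with a decaying perturbation, in the manner of \citet{CJ}. Write $\Phi=\Phi_\sigma$ and $N_t=|\nabla\Phi(Y_t)|+d_t$. For large $t$, \eqref{eq:resc} gives
\[
|Y_{t+1}-Y_t|\le\frac{CN_t}t,\qquad \Phi(Y_{t+1})\le\Phi(Y_t)-\frac{|\nabla\Phi(Y_t)|^2}{2t}+\frac{Cd_t^2}t .
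\]
Moreover $d_t^2-d_{t+1}^2\geq ad_t^2/t$. For a large constant $\Lambda$, the bounded sequence $\mathcal E_t=\Phi(Y_t)+\Lambda d_t^2$ thus satisfies $\mathcal E_t-\mathcal E_{t+1}\geq cN_t^2/t$. It decreases strictly to a limit $e$, and $\Phi(Y_t)\to e$.

By the gradient inequality of \citet{Loj} and compactness, there is $\theta\in[\frac12,1)$ such that $|\Phi-e|^\theta\le C|\nabla\Phi|$ at the points of a given ball where $|\Phi-e|$ is small. Since $d_t^{2\theta}\le d_t$, we get $(\mathcal E_t-e)^\theta\le CN_t$ for large $t$. By concavity,
\[
(\mathcal E_t-e)^{1-\theta}-(\mathcal E_{t+1}-e)^{1-\theta}\geq cN_t/t .
\]
Hence $\sum N_t/t<\infty$. So $Y_t$ converges, and $\nabla\Phi$ vanishes at its limit.
\end{proof}

\subsection{Comparison of two trajectories}

\begin{lemma}\label{lem:cone}
Let $\sigma_0\in\Sigma\cap\mathcal O$, $\bar Y\in\bbR^j$ and $\eps>0$. There are a bounded open neighborhood $\mathcal U$ of $(\sigma_0,\bar Y,0)$ and constants $T_0,C$ with the following property. Let two solutions of \eqref{eq:resc}, with parameters $\sigma$ and $\sigma'$, stay in $\mathcal U$ for all $t\geq T$, where $T\geq T_0$. Then for $t\geq T$,
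\[
|Y_t-Y'_t|+|V_t-V'_t|\le Ct^\eps\big(|\sigma-\sigma'|+|Y_T-Y'_T|+|V_T-V'_T|\big).
\]
\end{lemma}
\begin{proof}
Let $S=\nabla^2\Phi_{\sigma_0}(\bar Y)$, and let $\Pi$ be the orthogonal projector on the sum of its negative eigenspaces. Decreasing $\eps$, we may assume that all negative eigenvalues are at most $-3\eps$. For a constant $M\geq1$, set
\begin{gather*}
\xi_t=|\Pi(Y_t-Y'_t)|,\qquad D_t=\max(\xi_t,\zeta_t),\\
\zeta_t=\max\big(|(I-\Pi)(Y_t-Y'_t)|,\ |V_t-V'_t|,\ M|\sigma-\sigma'|\big).
\end{gather*}
Take for $\mathcal U$ a product of balls on which $\|\nabla^2\Phi_\sigma(Y)-S\|\le\eps/4$. Subtracting the two copies of \eqref{eq:resc} gives
\begin{align*}
\big|Y_{t+1}-Y'_{t+1}-(I-S/t)(Y_t-Y'_t)\big|&\le\tfrac1t\big(\eps/2+C/M+Cd_t\big)D_t,\\
|V_{t+1}-V'_{t+1}|&\le(\kappa+C/M+Cd_t)D_t,
\end{align*}
where $C$ does not depend on $M$. Choose $M$ and $T_0\geq\|S\|$ so large that the right-hand sides are at most $\eps D_t/t$ and $D_t$ respectively. Then for $t\geq T$,
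\[
\zeta_{t+1}\le(1+\eps/t)D_t,\qquad \xi_{t+1}\geq(1+3\eps/t)\xi_t-\eps D_t/t .
\]
Suppose that $\xi_t>\zeta_t$ for some $t\geq T$. Then $D_t=\xi_t>0$ and $\xi_{t+1}\geq(1+2\eps/t)\xi_t>\zeta_{t+1}$. By induction $\xi_t\to\infty$, which is impossible since $\mathcal U$ is bounded. So $D_t=\zeta_t$ for all $t\geq T$. Therefore $D_{t+1}\le(1+\eps/t)D_t$, and $D_t\le Ct^\eps D_T$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pieces}}\label{app:pieces}

For each $j$, countably many balls $\mathcal O$ cover $\Sigma$. For each of them, countably many neighborhoods $\mathcal U$ from Lemma~\ref{lem:cone} cover $(\Sigma\cap\mathcal O)\times\bbR^j\times\{0\}$. Given $(j,\mathcal O,\mathcal U)$ and a large integer $T\geq T_0$, let $E'$ be the set of $x\in E$ such that $\sigma(x)\in\Sigma\cap\mathcal O$ and, for all $t\geq T$, the point $(\sigma(x),Y_t,V_t)$ is defined and lies in $\mathcal U$. By Lemma~\ref{lem:conv}, these countably many sets cover $E$.

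Fix $x\in E'$, let $x'\in E'$ be close to $x$, and set $\Delta=|x-x'|+|z^*(x)-z^*(x')|$. The pair $(Y_T,V_T)$ is a Lipschitz function of $(\sigma,z_T)$, and $z_T$ is $C^1$ near $x$. So Lemma~\ref{lem:cone} gives $|Y_t-Y'_t|+|V_t-V'_t|\le Ct^\eps\Delta$. By \eqref{eq:div}, for all $t\geq T$,
\begin{equation}\label{eq:Delta}
|w_t(x)-w_t(x')|\le Cd_tt^\eps\Delta,\qquad |f_t(x)-f_t(x')|\le Cd_t^pt^\eps\Delta .
\end{equation}
Since $\eps<a$, we can fix $k\geq T$ with $Cd_kk^\eps\le1/2$. From $z^*=z_k-w_k$ we get
\[
\Delta\le|x-x'|+|z_k(x)-z_k(x')|+\Delta/2 .
\]
As $z_k$ is $C^1$ near $x$, this shows $\Delta\le C|x-x'|$ for $x'\in E'$ in a neighborhood of $x$. Inserting this in \eqref{eq:Delta} proves the result.\qed

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

Fix $\eps\in(0,a)$ and one of the sets $E'$. By Lebesgue's density theorem, which holds for arbitrary sets with outer measure, almost every $x\in E'$ is a point of outer density one. At such a point, every unit vector is a limit of $(x'-x)/|x'-x|$ with $x'\in E'$ and $x'\to x$. So, for a map that is differentiable at $x$, a bound on the difference quotients along $E'$ is a bound on the derivative.

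For $s\geq t\geq T$, we apply this to $z_t-z_s$ and to $\loss(z_t(\cdot),\cdot)-\loss(z_s(\cdot),\cdot)$. These maps are $C^1$ near $x$, and on $E'$ they equal $w_t-w_s$ and $f_t-f_s$. Since $d_tt^\eps$ and $d_t^pt^\eps$ decrease, Proposition~\ref{prop:pieces} gives
\[
\|J_t-J_s\|\le Cd_tt^\eps,\qquad |g^2_t-g^2_s|\le Cd_t^pt^\eps ,
\]
with $C$ independent of $s$ and $t$. Hence $J_s$ converges to some $J_\infty$. Since $\nabla_z\loss(z_s,x)\to0$, it follows that $g^2_s\to g^*$. Letting $s\to\infty$, we obtain
\[
\|J_t-J_\infty\|\le Cd_tt^\eps,\qquad |g^2_t-g^*|\le Cd_t^pt^\eps .
\]
We discard the union of the null sets over all $E'$ and over a sequence $\eps\to0$. As $t^\eps=d_t^{-(p-2)\eps}$, this proves the bounds on $g^2_t$ and $J_t$.

By Lemma~\ref{lem:conv}, $w_t/d_t\to\bar w=Q_\sigma(Y_\infty,0)$ and $\rho\nabla P_\sigma(Y_\infty)=aY_\infty$. Then \eqref{eq:grad} gives $\nabla f(z_t)/d_t^{p-1}\to a\bar w/\rho$. The expansion of $g^1_t$ follows from $g^1_t-g^*=(g^2_t-g^*)-J_t^\top\nabla f(z_t)$.\qed

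\section{Proofs for Section~\ref{sec:ex}}

We use two elementary facts. First, let $y_{t+1}=y_t-cy_t^{p-1}$ with $y_0>0$ and $cy_0^{p-2}<1$. Then $y_t\downarrow0$ and $y_{t+1}^{2-p}-y_t^{2-p}\to c(p-2)$, so $y_t\asymp d_t$. The second fact is the following lemma.

\begin{lemma}\label{lem:rec}
Let $k_{t+1}=k_t-\eta_t(S_tk_t-e_t)$, where $\eta_t\asymp1/t$, $e_t\to e$, and $S_t\to S$ with $S$ symmetric positive definite. Then $k_t\to S^{-1}e$.
\end{lemma}
\begin{proof}
For large $t$, $|k_{t+1}-S^{-1}e|\le(1-c\eta_t)|k_t-S^{-1}e|+o(\eta_t)$, and $\sum\eta_t=\infty$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:poly}}\label{app:poly}

(i) Let $w_t=z_t-x$ and $\eta_t=\rho xw_t^{p-2}$. Then $w_{t+1}=(1-\eta_t)w_t$, so $w_t\asymp d_t$. The logarithmic derivative $k_t=\partial_xw_t/w_t$ satisfies
\[
k_{t+1}=k_t-\frac{\eta_t}{1-\eta_t}\Big((p-2)k_t+\frac1x\Big).
\]
By Lemma~\ref{lem:rec}, $xk_t\to-\frac1{p-2}$. Hence $g^1_t=\frac1pw_t^p-xw_t^{p-1}$ and $g^2_t=(\frac1p+xk_t)w_t^p\sim-\frac2{p(p-2)}w_t^p$.

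\medskip\noindent
(ii) For large $M$, Young's inequality gives $\partial_z^2\loss\geq\frac{p-1}2z^{p-2}$. Thus $f$ is convex, has minimizer $0$, and satisfies $f\geq z^p/(2p)$. Convexity and this growth give $f\le|f'||z|\le C|f'|f^{1/p}$, which is the Łojasiewicz inequality. At $x=0$, we have $z_t\asymp d_t$ and $g^1_t=z_t^{1+p/2}$. With $\eta_t=z_t^{p-2}$,
\[
J_{t+1}=\big(1-(p-1)\eta_t\big)J_t-(1+p/2)z_t^{p/2}.
\]
Lemma~\ref{lem:rec} applies to $k_t=z_t^{p/2-2}J_t$, with $S=3p/2-3$ and $e=-(1+p/2)$. Therefore $g^2_t/g^1_t=1+k_t\to1-\frac{p+2}{3p-6}=\frac{2p-8}{3p-6}$.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\textbf{The loss.} Write $z=(y,v,u)\in\bbR^3$ and take $\rho=1$. For small $y>0$, let $\psi(y)=y^{1+\gamma}$ and $N(y)=(y^2+\psi^2)^{(p-2)/2}$, and define
\[
q_1=\psi(y)-\psi(y-y^{p-1})-N\psi,\qquad q_0'=y^{p-1}-Ny+q_1\psi',\qquad q_0(0)=0 .
\]
The functions $q_1/y^{p-1+\gamma}$ and $q_0'/y^{p-1+2\gamma}$ are analytic in $(y^{2\gamma},y^{p-2})$ near the origin, and the first one equals $\gamma$ there. In particular $q_1\sim\gamma y^{p-1+\gamma}$ and $q_0=O(y^{p+2\gamma})$, and these estimates can be differentiated.

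Let $\chi(z,x)\in[0,1]$ be smooth and homogeneous of degree $0$ on $\bbR^4\setminus\{0\}$. We take it equal to $1$ near the positive $y$-axis and to $0$ outside the cone $|(v,u,x)|<y$. For a small $b\in(0,1)$, set
\begin{align*}
\loss(z,x)={}&\tfrac1p|z|^p+u^4+p\,x^2|z|^2\\
&+\chi(z,x)\Big[q_0(y)+\big(q_1(y)+b\,y^{p-2}u\big)\big(v-\psi(y)\big)-x\,u\,y^{1+p/4}\Big],
\end{align*}
where the second line is extended by $0$ outside the cone. When $p=4$, the two monomials $by^2uv$ and $-xuy^2$ are not multiplied by $\chi$.

\medskip\noindent\textbf{The assumptions.} Each term multiplied by $\chi$ has derivatives of order $k$ that are $O(y^{\beta-k})$, for some $\beta>4$. The function $|z|^p$ is $C^4$ too, so $\loss$ is $C^4$. Its Hessian vanishes at the origin, so \textbf{H1} holds on a product $Z\times X$ of small balls.

At $x=0$, the Hessian of the second line has norm at most $(Cb+O(|z|^\gamma))|z|^{p-2}$, with $C$ independent of $b$. The Hessian of $|z|^p/p$ is at least $|z|^{p-2}I$. So $\loss(\cdot,0)$ is convex when $b$ and $Z$ are small.

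For small $b$ and $Z$, the terms of the bracket that do not contain $x$ contribute at most $|z|^p/(2p)$ in absolute value. For the last term,
\[
|xu||z|^{1+p/4}\le p\,x^2|z|^2+\frac{u^2|z|^{p/2}}{4p}\le p\,x^2|z|^2+\frac{u^4+|z|^p}{8p}.
\]
Hence $\loss\geq|z|^p/(4p)$. So $0$ is the unique minimizer for every $x$, \textbf{H2} holds with $\bar z=0$, and $g^*=0$. As in Appendix~\ref{app:poly}, convexity and this growth make $\loss(\cdot,0)$ $p$-Łojasiewicz.

\medskip\noindent\textbf{The iterates.} Let $x=0$. For small $y>0$, we have $\chi=1$ near $(y,\psi(y),0,0)$, and the choice of $q_0,q_1$ gives
\[
\nabla_z\loss=\big(y^{p-1},\ \psi(y)-\psi(y-y^{p-1}),\ 0\big),\qquad \partial_x\loss=0
\]
at that point. Start from the constant $z_0=(y_0,\psi(y_0),0)$ with $y_0>0$ small. Then $z_t=(y_t,\psi(y_t),0)$ with $y_{t+1}=(1-\eta_t)y_t$ and $\eta_t=y_t^{p-2}$. In particular $x=0$ is admissible, $y_t\asymp d_t$ and $g^1_t=0$.

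\medskip\noindent\textbf{The Jacobian.} Along the iterates, $J_{t+1}=(I-H_t)J_t+y_t^{1+p/4}(0,0,1)^\top$. With $c_1=p-2+\gamma(p-1+\gamma)$, direct differentiation gives
\[
\frac{H_t}{\eta_t}=\begin{pmatrix}p-1+o(1)&(c_1+o(1))y_t^\gamma&-b(1+\gamma)y_t^\gamma\\ (c_1+o(1))y_t^\gamma&1+o(1)&b\\ -b(1+\gamma)y_t^\gamma&b&1+o(1)\end{pmatrix}.
\]
Let $\nu=3(p-4)/4$, so that $\nu+1+p/4=p-2$. Lemma~\ref{lem:rec} applies to $y_t^\nu J_t$, with $S=\nu I+\lim H_t/\eta_t$ and $e=(0,0,1)^\top$. It gives $y_t^\nu J_t\to(0,k_v,k_u)^\top$, where
\[
k_v=\frac{-b}{(1+\nu)^2-b^2}\neq0,\qquad bk_u=-(1+\nu)k_v .
\]
This proves $|J_t|\asymp d_t^{-\nu}$. We need the first coordinate $J_{t,1}$ to a higher order. Applying Lemma~\ref{lem:rec} to the first row of the recursion gives
\[
y_t^{\nu-\gamma}J_{t,1}\to k_y=-\frac{c_1k_v-b(1+\gamma)k_u}{p-1+\nu-\gamma}=-\frac{c_1+(1+\gamma)(1+\nu)}{p-1+\nu-\gamma}\,k_v .
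\]
Since $\partial_v\loss(z_t,0)\sim(1+\gamma)y_t^{p-1+\gamma}$, we conclude that
\[
\frac{g^2_t}{y_t^{p-1-\nu+\gamma}}\longrightarrow k_y+(1+\gamma)k_v=-\frac{2\gamma(1+\gamma)}{p-1+\nu-\gamma}\,k_v\neq0 .
\]
Finally, $p-1-\nu+\gamma=2+p/4+\gamma$.\qed

\end{document}
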